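# On the Critical Dimension for Finding Stationary Points in Stochastic $(L_0,L_1)$-Smooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang and Luo proved that finding an $\epsilon$-stationary point of an $(L_0,L_1)$-smooth function takes $\Theta\big((L_0\Delta\epsilon^{-2}+L_1\Delta\epsilon^{-1})(1+\sigma/\epsilon)^r\big)$ stochastic gradients. Here $\Delta$ is the initial gap, the noise has $p$th central moment at most $\sigma^p$, and $r=p/(p-1)$. The dimension of their hard instance grows with $1/\epsilon$ and diverges as $L_0\to0$. For every $p\in(1,2]$, we determine exactly in which fixed dimensions the $L_1$ term has the optimal exponent. If $d\ge r+2\sqrt r+3$, every randomized algorithm on $\mathbb R^d$ needs $\tilde\Omega\big(L_1\Delta\epsilon^{-1}(1+\sigma/\epsilon)^r\big)$ stochastic gradients, even when $L_0=0$. In every smaller dimension, we give an algorithm that improves on the dimension-free complexity by a polynomial factor, for all $L_0$ and $L_1$ and any fixed $\sigma>0$. Under bounded variance, the critical dimension is eight.

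## 1 Introduction

The $(L_0,L_1)$-smoothness condition of Zhang et al. (2020a) models training losses whose curvature grows with their gradient. We consider minimizing a nonconvex function $f:\mathbb R^d\to\mathbb R$ with
$$\|\nabla f(x)-\nabla f(x')\|\le(L_0+L_1\|\nabla f(x)\|)\|x-x'\|\quad\text{whenever }\|x-x'\|\le1/L_1.\tag{1}$$
The algorithm sees $f$ only through a stochastic first-order oracle (SFO) $g$ satisfying
$$\mathbb E_Z[g(x;Z)]=\nabla f(x),\qquad\mathbb E_Z\|g(x;Z)-\nabla f(x)\|^p\le\sigma^p,\tag{2}$$
where $p\in(1,2]$. Throughout, $r:=p/(p-1)\ge2$.

Suppose that $f(0)-\inf f\le\Delta$. Liang and Luo (2026) showed that the dimension-free complexity of finding $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ is
$$\Theta\left(\Big(\frac{L_0\Delta}{\epsilon^2}+\frac{L_1\Delta}{\epsilon}\Big)\Big(1+\frac\sigma\epsilon\Big)^r\right).\tag{3}$$
The $L_0$ term already appears for standard smooth functions (Arjevani et al., 2023; Zhang et al., 2020b). The $L_1$ term is the new feature of their theorem, and it dominates when $L_0\le L_1\epsilon$. Their lower bound requires $L_0>0$ and a dimension of order at least
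$$\Big(\frac{L_0\Delta}{\epsilon^2}+\frac{L_1\Delta}{\epsilon}\Big)\Big(1+\frac{L_1\epsilon}{L_0}\Big)^2.$$
It therefore leaves open whether the $L_1$ term is necessary for a fixed number of variables.

In this paper, we show that the answer changes exactly at
$$d_p:=r+2\sqrt r+3.$$

- For $d\ge d_p$, the $L_1$ term of (3) is a lower bound on $\mathbb R^d$, up to a polylogarithmic factor, for every $L_0\ge0$ (Theorem 4.3). When $L_0\le L_1\epsilon$, this is the whole of (3).
- For $d<d_p$, the bound (3) can be improved by a polynomial factor for all $L_0$ and $L_1$, provided the noise is large compared with $\epsilon$ (Theorem 5.4).

The lower bound uses a property specific to $L_1>0$: a wall of polynomial height needs only polylogarithmic thickness. A large change of function value can be placed in a very thin random layer of such a wall, where gradient queries miss it. The algorithm must then compare nearby points by integrating noisy gradients along long detours. Our upper bound works directly in the metric given by these detours.

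**Paper Organization.** Section 2 fixes the model. Section 3 builds the hard function, and Section 4 derives the lower bound. Section 5 presents the algorithm and discusses related work. Section 6 concludes, and the appendices contain the proofs.

## 2 Preliminaries

### 2.1 Notations

The letters $c$ and $C$ denote positive constants that depend only on $p$ and $d$ and may change between lines. The notation $\tilde\Omega$ hides polylogarithmic factors. Let $S$ be the smooth step with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, and $S'(x)\propto e^{-1/(x(1-x))}$ on $(0,1)$. We put
$$P(x):=\int_{-\infty}^xS,\qquad\Theta_u(y):=\sum_iP(|y_i-u_i|).$$
Thus $(x-1)_+\le P(x)\le x_+$, and $\Theta_u$ is a smoothed $\ell_1$ distance from $u$.

### 2.2 Problem Setting

**The function class.** We consider differentiable functions on $\mathbb R^d$ that satisfy (1) and $f(0)-\inf f\le\Delta$.

**The oracle class.** Each call returns $g(x;Z)$ for a fresh $Z$, where $g$ satisfies (2). As in Liang and Luo (2026), no function values are returned.

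**The algorithm class.** Queries and the output $\hat x$ are arbitrary measurable functions of earlier responses and a random seed.

**Complexity measures.** Let $m^{(d)}_\epsilon(L_0,L_1,\Delta,\sigma,p)$ be the least number of calls with which some algorithm guarantees $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ for every admissible pair $(f,g)$ on $\mathbb R^d$. Our hard distribution is chosen before the algorithm.

## 3 Construction for $(0,L_1)$-Smooth Function

Fix $d\ge d_p$ and put $n=d-1$. We write $x=(t,y)\in\mathbb R\times\mathbb R^n$ and call $t$ the time. The function will decrease along a thin random tube that travels through a fixed tree of walled corridors. Each corridor is lowered while the tube visits it, so that the tube is usually shallow relative to its surroundings.

**Scales.** Take a large $T$ and $s\ge0$, and set
$$q=(1+s)^{-r},\quad M=T^2/q^2,\quad\lambda=\log^2M,\quad\gamma=1+1/\sqrt r,\quad\ell_k=T^{\gamma^{k-K}}.$$
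We choose $K=O(\log\log T)$ so that $\ell_{-1}\in[\ell_*,\ell_*^\gamma)$, where $\ell_*$ is a large constant. Since $n-1\ge(1+\sqrt r)^2$, comparing exponents gives
$$\Big(\frac{\ell_k}{\ell_{k-1}}\Big)^{n-1}\ge\ell_k\Big(\frac{\ell_{k+1}}{\ell_k}\Big)^r,\qquad\ell_{k-1}^{n-1}\ge\ell_{k+1}^r,\qquad\ell_k^{n-1}\ge\ell_{k+1}^{r+1},\qquad\ell_{k+1}\le\ell_k^2.\tag{4}$$

**Corridors.** A *corridor* $Q$ of level $k\in\{0,\dots,K\}$ is a translate of the box
$$a\in[0,10\ell_k],\qquad(b,w)\in[0,10\ell_{k-1}]^{n-1}.$$
Here $(a,b)=(y_1,y_2)$ for even $k$, $(a,b)=(y_2,y_1)$ for odd $k$, and $w=(y_3,\dots,y_n)$. These coordinates are always measured from the corner of the corridor under discussion.

The root has level $K$ and corner $0$. We regard the half-space $\{a\le0\}$ as its parent. For $k\ge1$, the *children* of $Q$ are the corridors of level $k-1$ whose corners satisfy $b=10\ell_{k-1}$ and
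$$(a,w)\in\big((8\ell_k,\ell_{k-1},\dots,\ell_{k-1})+30\ell_{k-2}\mathbb Z^{n-1}\big)\cap\big([8\ell_k,9\ell_k]\times[\ell_{k-1},2\ell_{k-1}]^{n-2}\big).$$

The *hull* of $Q$ is obtained by extending the range of $b$ to $[0,20\ell_{k-1}]$. It contains the hulls of all descendants. Let $\hat Q$ be the hull enlarged by $2$ in every coordinate direction, and let
$$D_Q=\{a\in[6\ell_k,7\ell_k],\ (b,w)\in[\ell_{k-1},2\ell_{k-1}]^{n-1}\}.$$
For $u\in D_Q$, let $\bar u$ be the point obtained by decreasing $a$ by $8\ell_k$. It lies in the parent of $Q$.

Let $\mathcal X$ be the union of the half-space and all corridors. The wall function $\omega$ is the convolution of the indicator of $\mathbb R^n\setminus\mathcal X$ with $\prod_iS'(y_i)$.

**Lemma 3.1.** *The function $\omega$ has the following properties.*

(a) *$\|\nabla\omega\|\le C$ and $\|\nabla^2\omega\|\le C\lambda(\|\nabla\omega\|+1/M)$.*

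(b) *$\|\nabla\omega\|\ge c$ wherever $\omega\in[1/4,3/4]$.*

(c) *If $Q$ has level $k$, then $\omega=1$ near $\partial\hat Q\cap\{a\ge2\}$, and $\partial_a\omega=0$ on $\hat Q\cap\{4\ell_k\le a\le5\ell_k\}$.*

(d) *Let $u\in D_Q$ and $y\in\hat Q\cap\{a\ge2\}$ with $\|y-u\|_\infty\ge1$. Then some $i$ satisfies $|y_i-u_i|\ge1$ and $(y_i-u_i)\partial_i\omega(y)\ge0$. For the root, the same holds with $\bar u$ in place of $u$ and $\mathbb R^n$ in place of $\hat Q\cap\{a\ge2\}$.*

**Blocks.** A *block* $B$ of level $k$ is a time interval, starting at $t_B$, during which a path $h(t)$ visits a corridor $Q_B$ of level $k$. It has an *anchor* $u_B$ and a *door* $z_B$, both uniform in $D_{Q_B}$, and a *threshold* $\xi_B$ uniform in $[1/4,1/2]$. It also has two switches $\mu_B(t)$ and $\nu_B(t)$, which vanish outside $B$. The block consists of seven phases.

1. The path moves from $\bar u_B$ to $u_B$.
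2. The switch $\nu_B$ rises to $1$.
3. The switch $\mu_B$ rises to $1$.
4. The switch $\nu_B$ falls to $0$.
5. If $k=0$, the path moves to $z_B$. Otherwise, for $j=1,\dots,m:=\lfloor\ell_k/(4\ell_{k-1})\rfloor$, it moves to $\bar u_{B_j}$ and runs a block $B_j$ of level $k-1$. It then moves to $z_B$.
6. The switch $\mu_B$ falls to $0$.
7. The path moves to $\bar z_B$.

Moves are straight, and every move or switch is parametrized by a rescaled copy of $S$. With $C_1=10\max S'$, a move between consecutive sub-blocks lasts $C_1\ell_{k-1}$. Every other move or switch lasts $C_1\ell_k$. The schedule is deterministic, and by induction $B$ lasts at most $12C_1\ell_k$.

The corridor of $B_j$ is a random child of $Q_B$. The $w$-part of its corner is uniform among the possible values. The $a$-coordinate of its corner is the largest possible value not exceeding $8\ell_k+\ell_{k-1}X_j$, where
$$X_j=\frac1J\sum_{i=0}^{J-1}2^i\zeta_i(j/2^i),\qquad J=\lceil\log_2m\rceil.$$
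Each $\zeta_i$ linearly interpolates uniform $[0,1]$ values at the integers, called *knots*. Thus $0\le X_j\le2m$ and $|X_{j+1}-X_j|\le1$. All these random choices, measured from the corresponding corners, are independent.

The root block occupies $[0,t_e]$, and $h$ is constant outside this interval. The path has bounded first and second derivatives and stays at distance at least $\ell_{-1}$ from $\partial\mathcal X$. Blocks of level $0$ are called *leaves*. A block of level $k$ contains at most $\ell_k$ leaves, and the root contains at least $5^{-K}T/\ell_0\ge cT/\log^CT$.

**The function.** Let $T_1=C_0T$ for a large constant $C_0$, and let $t_0=-T_1/4$. Put $A_B=T_1-10T$ for the root. For a block of level $k$ with parent $B'$, put $A_B=2(t_B-t_{B'})+10(\ell_{k+1}-\ell_k)$. For $y\in\hat Q_B$, define
$$\varphi_B=A_B\mu_B(t)S(a/\ell_k-4)+\nu_B(t)P\big(5\ell_k-\Theta_{u_B}(y)\big),$$
and let $\varphi_B=0$ elsewhere. With $\chi_B(v)=1-S(4(v-\xi_B)/q)$, set
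$$G_0=t+2P(t_0-t)+P\Big(\Theta_{h(0)}(y)-P\big(\tfrac{t-t_0}2\big)\Big)+M\omega(y),\qquad G=G_0-\sum_B\chi_B(\omega(y))\,\varphi_B.$$
We cut the tube into $G$ by defining
$$\kappa(t)=1+P\Big(\frac{t-t_e}{T_1}\Big),\qquad\psi=1-S\Big(\Big\|\frac y{\kappa(t)}-h(t)\Big\|-n\Big),\qquad F=(1-\psi)G-\psi\,(t+T_1).$$
The *tube* is the set $\{\psi>0\}$, and its part with $t\ge t_e$ is the *exit* $\mathcal E$. Finally, let $T_2=t_e+T_1$ and
$$f=\Phi\circ F,\qquad\Phi(0)=0,\qquad\Phi'(v)=e^{-P(-v/T_2-1)}.$$

**Lemma 3.2.** *For large $T$, every realization of $f$ is smooth and has the following properties.*

(a) *$\|\nabla^2f\|\le C\lambda\|\nabla f\|$ everywhere.*

(b) *$f(x_0)-\inf f\le CT$, where $x_0$ has $t=0$ and root coordinates $(a,b,w)=(-2,0,0)$.*

(c) *Outside $\mathcal E$, we have $f=F$ and $\|\nabla f\|\ge c_0$ for a constant $c_0>0$.*

**Remark 1.** Lowering a corridor of level $k$ by $A_B=O(\ell_{k+1})$ creates slopes of size only $O(\ell_{k+1}/\ell_k)$ along $a$ and $t$. In the other directions, the whole change occurs in the layer $\xi_B<\omega<\xi_B+q/4$. The wall is steep enough there for (1) to permit the necessary curvature.

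## 4 The Lower Complexity Bound

The *tube term* $U=G-f$ vanishes outside the tube. Let $H(t)=\ell_k$ during the moves of phase 5 of a block of level $k$. Let $H(t)=\ell_{k+1}$ during its other six phases, and $H(t)=T$ outside the root block. We define
$$g(x;Z)=\nabla G_0-\sum_B\Big(\varphi_B\,\chi_B'(\omega)\nabla\omega+\frac{Z_B}{q_B}\chi_B(\omega)\nabla\varphi_B\Big)-\frac{Z_U}{q_U}\nabla U.\tag{5}$$
The coins $Z_B$ and $Z_U$ are independent Bernoulli variables with means
$$q_B=\min\{1,q(\ell_{k+1}/\ell_k)^r\},\qquad q_U=\min\{1,qH(t)^r\},$$
where $k$ is the level of $B$.

**Lemma 4.1.** *The oracle (5) satisfies (2) with $\sigma=C_2s$ for a constant $C_2$.*

**Lemma 4.2.** *An algorithm that makes at most $cT/(q\log^CT)$ calls to (5) outputs a point of $\mathcal E$ with probability at most $1/2$.*

Rescaling gives the lower bound.

**Theorem 4.3.** *Let $p\in(1,2]$ and $d\ge r+2\sqrt r+3$. Let $L_0,\sigma\ge0$ and $L_1,\Delta,\epsilon>0$, and put $\mathcal L=\log(2+L_1\Delta/\epsilon+\sigma/\epsilon)$. If $L_1\Delta/\epsilon\ge C\mathcal L^2$, then*
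$$m^{(d)}_\epsilon(L_0,L_1,\Delta,\sigma,p)\ge\frac c{\mathcal L^C}\cdot\frac{L_1\Delta}\epsilon\Big(1+\frac\sigma\epsilon\Big)^r.$$

For $p=2$, this gives $\tilde\Omega(L_1\Delta\sigma^2\epsilon^{-3})$ on $\mathbb R^8$.

## 5 Faster SFO Methods below the Critical Dimension

We now fix $d<d_p$. With $L=L_0+L_1\epsilon$, we replace $f$ by $L\epsilon^{-2}f(\epsilon x/L)$. The new function is $(1,1)$-smooth and the target accuracy is $1$. Its gap and noise level are
$$T=\frac{L_0\Delta}{\epsilon^2}+\frac{L_1\Delta}\epsilon,\qquad s=\frac\sigma\epsilon.$$

### 5.1 Normalized Stochastic Gradient Descent with Searches

The method takes normalized gradient steps and periodically searches for a point that skips many of them. Every estimate is a median of means with failure probability $T^{-C}$ (Appendix C.1).

**The graph.** Consider the points of the grid $(1000d)^{-1}\mathbb Z^d$ with norm at most $20T$. When such a point is first needed, we estimate its gradient to accuracy $s$. We permanently label it *open* if the estimate has norm at most $2s$. All other grid points are *closed*.

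Two open points are adjacent if their Euclidean distance is at most $1/4$. We write $\operatorname{dist}$ for the graph distance and $\mathbb B(z,R)$ for its balls. Integrating the oracle along a shortest path estimates $f(y)-f(z)$ to accuracy $a$ with
$$O\big((1+(s\operatorname{dist}(y,z)/a)^r)\log T\big)\tag{6}$$
calls.

**Types.** The cost of a search near an open point $z$ is governed by
$$V_z(a,R)=\#\{y\in\mathbb B(z,R):|f(y)-f(z)|\le a\}.$$
The next lemma, applied to the logarithms of these volumes, is where $d<d_p$ is used. Put $c_*=4r+12$.

**Lemma 5.1.** *There is a constant $N_1$ with the following property. Let $v(i,j)$, $i,j\in\mathbb Z_{\ge0}$, be nondecreasing in each argument, with $0\le v(i,j)\le dj$. Then there are integers $2\le\rho\le\beta+2\le\eta\le\alpha\le N_1$ such that, with $\Gamma=v(\alpha,\eta)-v(\alpha,\rho)$,*

(a) *$v(k,\eta)-v(\alpha,j)-r(k-j)\le\eta-c_*$ for all $k\ge\alpha$ and $\rho\le j<\eta$;*

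(b) *$\Gamma\le\eta-c_*$;*

(c) *$\Gamma+v(k,\rho)-v(\beta,\rho-2)-r(k-\rho)\le2\eta-\beta-c_*$ for all $k\ge\eta$.*

We call $(\rho,\beta,\eta,\alpha)$ a *certificate* for $v$. Put
$$N=(d+3)N_1,\qquad\Lambda=\big\lfloor\min\{s,\sqrt T\}^{1/(N+1)}\big\rfloor.$$
We assume that $T$ is large and $\Lambda\ge\log^2T$.

A *type* is a pair $(\theta,v)$. Here $\theta=8^m$ for an integer $0\le m\le dN(N+1)^2$, and $v$ is a nondecreasing integer array on $\{0,\dots,N\}^2$ with $0\le v(i,j)\le dj$. There are $O(1)$ types. For each one, we extend $v$ by truncating its arguments at $N$, fix a certificate, and write $a_k=\theta\Lambda^k$.

**Lemma 5.2.** *Every open point $z$ has a type $(\theta,v)$, in the sense that*
$$\Lambda^{v(i,j)}\le V_z(a_i,a_j)\le V_z(8a_i,8a_j)<\Lambda^{v(i,j)+1}\qquad\text{for all }0\le i,j\le N.$$

**The search.** A search from $x$ for a given type maintains *seeds*. For every seed $u$, it estimates $f(u)-f(x)$ to accuracy $a_{\eta-2}$.

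To *sieve down to $i$* a collection of points attached to seeds, it performs rounds $k=N,N-1,\dots,i$. In round $k$, it estimates $f(y)-f(u)$ to accuracy $a_{k-2}$ for each remaining point $y$ and its seed $u$. Adding the estimate for the seed gives an estimate $\hat f(y)$ of $f(y)-f(x)$. The point is discarded if $|\hat f(y)|>4a_k$.

> **Algorithm 1: Search from $x$ for type $(\theta,v)$**
>
> 1. Set $U_\eta=\{x\}$. For $j=\eta-1,\dots,\rho$:
>    - Sample each point of $\mathbb B(x,2a_\eta)$ that is within distance $2a_{j+1}$ of $U_{j+1}$, independently with probability $\min\{1,\Lambda^{1-v(\alpha,j)}\}$. Attach it to a nearest seed in $U_{j+1}$.
>    - Sieve down to $\alpha$, and let the survivors be the seeds $U_j$.
> 2. Put $\pi=\min\{1,\Lambda^{3+\beta-\eta-v(\beta,\rho-2)}\}$. Separately for each $u\in U_\rho$:
>    - Sample each point of $\mathbb B(u,2a_\rho)$ independently with probability $\pi$, attach it to $u$, and sieve down to $\eta$.
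>    - Abandon $u$ if more than $\Lambda(1+\pi\Lambda^{v(k,\rho)+1})$ points survive some round $k$.
> 3. Return each survivor $y$ of step 2 with the score $\hat f(y)+2a_{\eta-2}+\operatorname{dist}(x,y)/64$.
>
> The search returns nothing if it would need more than $s^r\Lambda^{\eta-1}$ calls.

> **Algorithm 2: Normalized SGD with searches**
>
> Start at $x_0=0$. For $i=0,1,\dots,\lceil CT/\Lambda\rceil$:
>
> 1. Compute an estimate $\hat g$ of $\nabla f(x_i)$ to accuracy $1/16$.
> 2. If $\|\hat g\|\le1/2$, compute a fresh estimate to the same accuracy. Output $x_i$ if its norm is at most $5/8$, and output $0$ otherwise.
> 3. Round $x_i-\hat g/(8\|\hat g\|)$ to the grid, and give this candidate the score $-1/64$.
> 4. If $x_i$ is open, add the candidates returned by Algorithm 1 for every type such that $\Lambda^{\eta-1}$ divides $i$.
> 5. Let $x_{i+1}$ be a candidate with the least score.
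>
> If the loop ends, output $0$.

### 5.2 The Upper Complexity Bound

For a fixed type, call $Z$ a *target set* for $x$ if the following hold:

- It consists of $a_{\eta-2}$ points of that type in $\mathbb B(x,a_\eta)$.
- Their function values are within $a_\eta$ of $f(x)$ and pairwise at least $1/64$ apart.

Write $\phi_x(y)=f(y)-f(x)+\operatorname{dist}(x,y)/64$.

**Lemma 5.3.** *Suppose that the estimates defining the labels are accurate. With probability at least $1-T^{-3}$, every score returned by Algorithm 1 is at least the corresponding $\phi_x(y)$, and for every target set $Z$ some returned score is at most $\max_{z\in Z}\phi_x(z)+6a_{\eta-2}$.*

**Theorem 5.4.** *Let $p\in(1,2]$, $d<r+2\sqrt r+3$, and $L_0,L_1\ge0$. If $T=L_0\Delta\epsilon^{-2}+L_1\Delta\epsilon^{-1}\ge C$ and $\sigma/\epsilon\ge\log^CT$, then*
$$m^{(d)}_\epsilon(L_0,L_1,\Delta,\sigma,p)\le\frac{T(\sigma/\epsilon)^r}{\min\{T,\sigma/\epsilon\}^c}.$$

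Theorems 4.3 and 5.4, together with the upper bound in (3), give the following characterization.

**Corollary 5.5.** *Fix $p\in(1,2]$, $d\ge1$, and $L_1,\Delta,\sigma>0$. Let $0\le L_0\le L_1\epsilon$. Then, as $\epsilon\to0$,*
$$m^{(d)}_\epsilon(L_0,L_1,\Delta,\sigma,p)=\epsilon^{-\frac{2p-1}{p-1}+o(1)}\quad\Longleftrightarrow\quad d\ge\frac p{p-1}+2\sqrt{\frac p{p-1}}+3.$$

The critical dimensions for $p=2$, $3/2$, and $4/3$ are $8$, $10$, and $11$.

### 5.3 Related Work

Table 1 compares the closest results.

| Reference | Setting | Complexity | Dimension |
|---|---|---|---|
| Arjevani et al. (2023) | $L_1=0$, $p=2$ | $\Omega(\epsilon^{-4})$ | $\mathrm{poly}(1/\epsilon)$ |
| Ou et al. (2026) | $L_1=0$, exact oracle | $\tilde\Omega(\epsilon^{-2})$ | exactly $d\ge6$ |
| Liang and Luo (2026) | $L_0>0$, $p\in(1,2]$ | the bound (3) | unbounded as $\epsilon\to0$ or $L_0\to0$ |
| Theorem 4.3 | $L_0\ge0$, $p\in(1,2]$ | $L_1$ term of (3), up to logarithms | $d\ge d_p$ |
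| Theorem 5.4 | $L_0\ge0$, $p\in(1,2]$, $\sigma>0$ | polynomially below (3) | $d<d_p$ |

*Table 1: Complexity of finding stationary points, with the dimensions in which the bounds hold.*

Stationarity in fixed dimension with exact oracles was studied by Vavasis (1993), Bubeck and Mikulincer (2020), and Hollender and Zampetakis (2023). Ou et al. (2026) found the threshold six for Lipschitz gradients, and Zhou et al. (2026) concurrently treated $d\ge7$. Three ideas used here also appear in Ou et al.: nested rooms with hidden exits, comparison of paths with a common prefix, and sampling to skip later iterates. Their results concern neither noise nor generalized smoothness.

We also use several older ideas:

- The Bernoulli thinning in (5) follows Arjevani et al. (2023).
- The sequence $X_j$ is a version of the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998).
- Hidden random paths and the combination of sampling with descent go back to Aldous (1983). Cutting a hidden path at a random time is used by Aaronson (2006).
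- The sieve is a form of successive elimination (Even-Dar et al., 2006).

## 6 Conclusion

The $L_1$ term in the complexity of stochastic $(L_0,L_1)$-smooth optimization has the optimal exponent exactly when $d\ge r+2\sqrt r+3$. Our lower bound loses a polylogarithmic factor and does not address the $L_0$ term. The algorithm below the threshold has very large constants, and we do not determine the best exponent there.

## AI Disclosure

This paper was prepared by an AI system. Its proofs have not been checked by a human.

## References

- S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.*, 2006.
- D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 1983.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.
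- I. Benjamini, R. Pemantle, Y. Peres. Unpredictable paths and percolation. *Ann. Probab.*, 1998.
- S. Bubeck, D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.
- E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- O. Häggström, E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Ann. Probab.*, 1998.
- A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.
- Y. Liang, L. Luo. On the complexity of finding stationary points in stochastic $(L_0,L_1)$-smooth nonconvex optimization. arXiv:2610.21692, 2026.
- W. Ou, A. Paudice, X. Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959, 2026.
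- S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
- J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training. *ICLR*, 2020a.
- J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, S. Sra. Why are adaptive methods good for attention models? *NeurIPS*, 2020b.
- H. Zhou, C. Liu, T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.

## A The Proofs for Results in Section 3

We use two properties of the step function:
$$\min\{S,1-S\}\le S',\qquad|S''|\le C\lambda(S'+1/M).\tag{7}$$
The first holds because $S'$ is symmetric and increases on $[0,1/2]$. For the second, put $z=1/(x(1-x))$, so that $|S''|\le z^2S'\le Cz^2e^{-z}$. This is at most $4\lambda S'$ if $z\le2\log M$, and at most $C/M$ otherwise.

### A.1 The Proof of Lemma 3.1

Hulls of distinct siblings are at least $10\ell_{-1}$ apart. For a corridor $Q$ of level $k$, the hulls of its children lie in $\{a\ge8\ell_k\}$, while its parent lies in $\{a\le0\}$. Hence the hull of $Q$ is at least $8\ell_{-1}$ away from every piece of $\mathcal X$ other than $Q$, its descendants, and its parent. This proves (c).

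A cube of side $3$ therefore meets at most one corridor and its parent. Where they meet, the parent coincides locally with a half-space. Thus the indicator of $\mathcal X$ is monotone in each coordinate on such a cube. Moreover, locally,
$$\omega=S_0\Big(1-\prod_iS_i\Big),$$
where the factors depend on distinct coordinates. Each factor is $0$, $1$, or a translate or reflection of $S$.

**Statement (a).** On a unit cube, each distributional partial derivative of the indicator has one sign and mass at most $1$. Differentiating the kernel and using (7) gives
$$|\partial_j\partial_i\omega|\le C\lambda(|\partial_i\omega|+1/M).$$
The gradient bound is immediate.

**Statement (b).** Suppose that $\omega\in[1/4,3/4]$. If $S_0\le7/8$, then $S_0\ge1/4$ and $1-\prod S_i\ge1/4$. Otherwise $\prod S_i\in[1/7,3/4]$, so some $S_i$ lies in $[1/7,(3/4)^{1/n}]$. In either case, (7) bounds the corresponding partial derivative away from zero.

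**Statement (d).** For $i\in\{1,2\}$, we can have $\partial_i\omega<0$ only near a face of $\partial\mathcal X$ with inner normal $e_i$. The face $a=0$ of a corridor is glued to its parent, so such a face is the face $b=0$ of a corridor. These faces are pairwise at least $8\ell_{-1}$ apart. Hence $\max\{\partial_1\omega,\partial_2\omega\}\ge0$ everywhere. This proves the claim when $y_i\ge u_i+1$ for both $i=1,2$.

Otherwise, $y$ is far from every proper descendant of $Q$, because these have $a\ge8\ell_k$ and $b\ge10\ell_{k-1}$. Near $y$, the set $\mathcal X$ then coincides with $Q$, together with the half-space in the case of $\bar u$. Each of its faces has its inner normal directed toward the side containing the given point. Thus the sign condition holds for every $i$. ∎

### A.2 The Proof of Lemma 3.2

**Basic estimates.** The function $\varphi_B$ vanishes for $a\le\ell_k-1$, and $\chi_B(\omega)$ vanishes for $\omega\ge3/4$. By Lemma 3.1(c), their product is smooth. Since $0\le A_B\le C\ell_{k+1}\le C\ell_k^2$, on $\hat Q_B$ we have
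$$\|\nabla\varphi_B\|\le C\ell_{k+1}/\ell_k,\qquad\|\nabla^2\varphi_B\|\le C.\tag{8}$$
While a descendant of $B$ is running, $\varphi_B$ equals $A_B$ on the descendant's enlarged hull. So at any point, at most one $\varphi_B$ has nonzero derivatives.

For large $C_0$ and $t\ge0$, the third term of $G_0$ vanishes on all enlarged hulls, on the tube, and at $x_0$. Indeed, at these points $\Theta_{h(0)}\le CT(1+t/T_1)$, with $C$ independent of $C_0$. This is at most $t/2+T_1/8-1\le P((t-t_0)/2)$.

Let $E=G+t+T_1$, so that $F=G-\psi E$. The amplitudes of a block $B$ of level $k$ and its ancestors sum to $2t_B+T_1-10\ell_k$. If $B$ is the smallest block containing $t$, then $E\ge5\ell_k$ everywhere at that time. Outside the root block, $E\ge T_1/2-2$.

On the tube, $\omega=0$, and the same formula for the amplitudes, together with (8), gives
$$1\le E/\kappa\le CH(t),\qquad E/\kappa\le CT,\qquad\|\nabla G\|+\|\nabla E\|\le CE/\kappa,\qquad\|\nabla^2G\|\le C.\tag{9}$$
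For $t\ge t_e$, we used $E=2t+T_1\asymp T\kappa$.

We next show that, everywhere,
$$\|\nabla F\|\ge c,\qquad\|\nabla^2F\|\le C\lambda(1+\|\nabla F\|).\tag{10}$$

**Outside the tube.** Here $F=G$, and
$$\nabla G=\nabla(G_0-M\omega)+\tilde M\nabla\omega-\sum_B\chi_B\nabla\varphi_B,\qquad\tilde M=M+\sum_B|\chi_B'|\varphi_B\in[M,2M].$$
The first and second derivatives of $G_0-M\omega$ are bounded. The only spatial derivative of $\varphi_B$ that can exceed $1$ in absolute value is $\partial_a\varphi_B$ on $\{4\ell_k\le a\le5\ell_k\}$. There $\partial_a\omega=0$. Hence
$$M\|\nabla\omega\|\le\|\nabla G\|+C.\tag{11}$$

The Hessian terms containing $\chi_B''\varphi_B\nabla\omega\nabla\omega^\top$ or $\chi_B'\nabla\omega\nabla\varphi_B^\top$ have total norm at most $CTq^{-2}\|\nabla\omega\|\le M\|\nabla\omega\|$. Lemma 3.1(a), (8), and (11) now give the second inequality of (10).

For the first inequality, note that $\partial_t\varphi_B\le1/2$ in phase 2, by the choice of $C_1$. Also $\partial_t\varphi_B\le0$ outside phases 2 and 3. Therefore $\partial_tG\ge1/2$, with two possible exceptions.

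- *The case $t\le t_0$.* Here $\nabla_yG=\nabla\Theta_{h(0)}+M\nabla\omega$. This has norm at least $1$ by Lemma 3.1(d).
- *Phase 3 of a block $B$, with $y\in\hat Q_B$, $a\ge4\ell_k$, and $\omega\le3/4$.* If $\omega\ge1/4$, use Lemma 3.1(b) and (11). Otherwise, all cutoffs $\chi$ equal $1$. Since $\Theta_{u_B}\le5\ell_k-1$ here,
$$\nabla_yG=\nabla\Theta_{u_B}+M\nabla\omega-A_B\mu_B\nabla S(a/\ell_k-4).$$
The last term acts only in the negative $a$ direction, at points whose $a$-coordinate is below that of $u_B$. So the coordinate supplied by Lemma 3.1(d) has $|\partial_iG|\ge1$.

**Inside the tube.** Where $\psi=1$, we have $\partial_tF=-1$ and $\nabla^2F=0$. Suppose that $0<\psi<1$.

Let $\partial_\circ$ be the spatial derivative pointing away from the center of the tube, and let
$$\mathcal D=\partial_t+(\kappa h'+\kappa'y/\kappa)\cdot\nabla_y.$$
The coefficients of $\mathcal D$ are bounded on the tube, and $\mathcal D\psi=0$. Whenever the tube moves or widens, $\nabla_yG=0$ on it. Thus
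$$\mathcal DF=(1-\psi)\partial_tG-\psi,\qquad\partial_\circ F=(1-\psi)\partial_\circ G+S'E/\kappa,$$
where $S'$ is evaluated at the argument defining $\psi$.

We always have $\partial_\circ G\ge0$. In phase 3 and for $t\le t_0$, we have $\partial_\circ G\ge1/\sqrt n$. At all other times, $\partial_tG\ge1/2$. Using (7) and (9), we consider three cases.

- If $\psi\le0.1$, then $\mathcal DF\ge0.35$ or $\partial_\circ F\ge0.9/\sqrt n$.
- If $0.1\le\psi\le0.9$, then $\partial_\circ F\ge0.1$.
- If $\psi\ge0.9$, then $1-\psi\le S'$, so $\mathcal DF\le-0.9+C\partial_\circ F$.

Each case gives $\|\nabla F\|\ge c$.

Moreover, $\|\nabla\psi\|\le CS'/\kappa$ and $\|\nabla^2\psi\|\le C(S'+|S''|)/\kappa$. By (7) and (9),
$$\|\nabla^2F\|\le C\lambda(1+S'E/\kappa)\le C\lambda(1+\partial_\circ F).$$
This proves (10). The same estimates give $\|\nabla F\|\le CE/\kappa$ on the tube.

**Composition with $\Phi$.** For $t\le t_e$, we have $F\ge-t-T_1\ge-T_2$. For $t\ge t_e$, we have $F\ge0$ outside the tube. Since $\Phi$ is the identity on $[-T_2,\infty)$, statement (c) follows.

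Next, $|\Phi''|\le\Phi'/T_2$. The value $\Phi''(F)$ is nonzero only in $\mathcal E$, where $\|\nabla F\|\le CT$. Hence (10) gives
$$\|\nabla^2f\|\le\Phi'(F)\big(C\|\nabla F\|+\|\nabla^2F\|\big)\le C\lambda\|\nabla f\|.$$
Finally, $\inf\Phi\ge-3T_2$ and $f(x_0)\le0$, which proves (b). ∎

## B The Proofs for Results in Section 4

### B.1 The Proof of Lemma 4.1

Unbiasedness follows from $f=G-U$. If $s\le1$, all coin probabilities equal $1$, and there is no noise.

Suppose that $s>1$. At most two thinned vectors in (5) are nonzero at any point. By (8) and (9), each has norm at most $C\mathsf h$, where its coin $Z$ has mean $q'=\min\{1,q\mathsf h^r\}$. If $q'=1$, it contributes no noise. Otherwise $\mathbb E|Z/q'-1|^p\le2(q')^{1-p}$, so its noise has $L^p$ norm at most
$$C\mathsf h(q')^{-1/r}=C(1+s)\le2Cs.\qquad∎$$

### B.2 The Proof of Lemma 4.2

**Shadow runs.** Fix a leaf $I$. Call the following variables *early*:

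- all variables of blocks that end by time $t_I$;
- the anchors, thresholds, and $w$-positions of the blocks containing $I$;
- for a block whose sub-block number $j_0$ contains $I$, the knots $\zeta_i(l)$ with $l\le\lceil j_0/2^i\rceil$.

The remaining variables are *late*. The early variables determine $G_0$, the entire function for $t\le t_I$, and the terms in (5) of all blocks containing $I$.

The *shadow oracle* agrees with (5) for $t\le t_I$. For $t>t_I$, it omits the tube term and the terms of blocks not containing $I$. We draw separate coins for every query, term, and move or switch. The algorithm's run on the shadow oracle is then independent of the late variables and of the coins of omitted terms.

A query *flashes* if some omitted term is nonzero. We will construct deterministic numbers $\pi_I(t)$ that bound the probability of a flash at any fixed $(t,y)$, conditionally on the early variables, and satisfy
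$$\sum_I\pi_I(t)\le Cq\log^3T\qquad\text{for every }t.\tag{12}$$
Only leaves with $t_I<t$ contribute.

**The position of a later corridor.** Let $B'$ be a block of level $k'$ that comes $\iota\ge1$ places after its sibling containing $I$. Let $j$ be its index, and take the largest $i$ with $2^i\le\max\{1,\iota/2\}$.

The knots that determine $\zeta_i(j/2^i)$ are late, and one has weight at least $1/2$. Thus $X_j$ has conditional density at most $8J/\iota$. The $w$-position of $B'$ is also late, and enlarged hulls of siblings are disjoint. By (4),
$$\mathbb P(y\in\hat Q_{B'}\mid\text{early})\le\frac{C\log T}\iota\Big(\frac{\ell_{k'-1}}{\ell_{k'}}\Big)^{n-1}\le\frac{C\log T}{\iota\,\ell_{k'}}\Big(\frac{\ell_{k'}}{\ell_{k'+1}}\Big)^r.\tag{13}$$
For given $B'$ and $\iota$, there are at most $\ell_{k'}$ such leaves $I$.

**Block terms.** Let $B$ contain $t$ but not $I$. Let $B'\supseteq B$, of level $k'$, be the largest block not containing $I$.

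A flash from $B$ requires $y\in\hat Q_{B'}$. It also requires $Z_B=1$ or $\chi_B'(\omega(y))\ne0$. The threshold $\xi_B$ is late, so the last event has probability at most $q$, independently of the corridor choices. Moreover, $q_B\le q(\ell_{k'+1}/\ell_{k'})^r$.

By (13), the flash probability is at most $Cq\log T/(\iota\ell_{k'})$. Summing over $I$, $B$, and $B'$ gives at most $Cq(K+1)^2\log^2T\le Cq\log^3T$.

**The tube term.** At time $t$, the point $h(t)$ is a convex combination of at most two translated anchors or doors. Choose one with weight at least $1/2$, and let $B$, of level $k$, be its block. Then $H(t)\le\ell_{k+1}$.

The chosen variable is late for every $I$ with $t_I<t$, except when it is the anchor of $I$ itself. This exception concerns one leaf and contributes at most $q_U\le Cq$.

Otherwise, given all other variables, the chosen point is uniform on a box of volume $\ell_k\ell_{k-1}^{n-1}$. A flash requires $Z_U=1$ and $\|y/\kappa-h(t)\|\le n+1$. By (4), this has probability at most
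$$Cq\,\ell_{k+1}^r/(\ell_k\ell_{k-1}^{n-1})\le Cq/\ell_k.\tag{14}$$

We divide the leaves into three groups.

- *Leaves in $B$.* There are at most $\ell_k$, so they contribute at most $Cq$ in total.
- *Leaves in earlier siblings of $B$.* The $w$-position of $B$ is also late, and it has weight at least $1/2$ in $h(t)$. It takes at least $c(\ell_k/\ell_{k-1})^{n-2}$ values, which give disjoint boxes for $h(t)$. So $h(t)$ has conditional density at most $C\ell_k^{-(n-1)}\le C\ell_{k+1}^{-r-1}$. Each of these at most $\ell_{k+1}$ leaves contributes at most $Cq/\ell_{k+1}$.
- *All other leaves.* The largest block $B'\supseteq B$ not containing $I$ is now a proper ancestor of $B$. The tube at time $t$ lies in $\hat Q_{B'}$. Multiplying (13) by (14) and summing gives at most $Cq\log^3T$.

This proves (12).

**Comparison with the real run.** Let $Y_I$ be the sum of $\pi_I(t)$ over the queries of the real run. Consider the longest initial segment of the shadow run on which the corresponding sum is at most $1/8$.

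By a conditional union bound, with probability at least $7/8$ no query of this segment flashes. In that case, the two runs agree through the next query point. Hence either $Y_I>1/8$ or the two outputs coincide.

The root door is late, so the shadow output lies in $\mathcal E$ with probability at most $C/T\le1/8$. Markov's inequality gives
$$\mathbb P(\hat x\in\mathcal E)\le\tfrac14+8\,\mathbb EY_I.$$
Suppose that the algorithm makes $N$ calls. Averaging over the at least $cT/\log^CT$ leaves and applying (12), we obtain
$$\mathbb P(\hat x\in\mathcal E)\le\tfrac14+CNq\log^CT/T.\qquad∎$$

### B.3 The Proof of Theorem 4.3

Put
$$\mathsf a=4\epsilon/c_0,\qquad s=\sigma/(C_2\mathsf a),\qquad T=c_3L_1\Delta/(\epsilon\mathcal L^2),$$
where $c_3\le1$ is a small constant. The hypothesis makes $T$ large, and $\lambda\le C\mathcal L^2$.

Let $\mathsf b=C_3\mathcal L^2/L_1$ and $\tilde f(x)=\mathsf a\mathsf bf(x_0+x/\mathsf b)$. For large $C_3$, Lemma 3.2(a) gives $\|\nabla^2\tilde f\|\le(L_1/2)\|\nabla\tilde f\|$. By Grönwall's inequality, for $\|x-x'\|\le1/L_1$,
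$$\|\nabla\tilde f(x')-\nabla\tilde f(x)\|\le\big(e^{L_1\|x-x'\|/2}-1\big)\|\nabla\tilde f(x)\|\le L_1\|\nabla\tilde f(x)\|\,\|x-x'\|.$$
So $\tilde f$ satisfies (1) for every $L_0\ge0$. For small $c_3$, its gap is at most $C\mathsf a\mathsf bT\le\Delta$. By Lemma 4.1, the oracle $\mathsf ag(x_0+x/\mathsf b;Z)$ satisfies (2).

By Lemmas 3.2(c) and 4.2, an algorithm making at most $cT(1+s)^r/\log^CT$ calls has
$$\mathbb E\|\nabla\tilde f(\hat x)\|\ge\mathsf ac_0/2=2\epsilon$$
on average over the construction. Substituting the values of $T$ and $s$ proves the theorem. ∎

## C The Proofs for Results in Section 5

### C.1 Some Technical Facts

**Estimation.** Independent centered real variables satisfy $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$ (von Bahr and Esseen, 1965). Consider a vector of dimension at most $d$ whose $p$th central moment is at most $b^p$. The average of $O(1+(b/a)^r)$ samples then has expected error at most $a/(4d)$ in each coordinate.

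By Markov's and Hoeffding's inequalities, the coordinatewise median of $O(\log T)$ such averages has error at most $a$ with probability $1-T^{-C}$. Its expected error is also at most $a$, because the error of a median is at most twice the average absolute error.

**Labels.** For the analysis, we draw all labels in advance. If their estimates are accurate, closed points of norm at most $20T$ have $\|\nabla f\|\ge s$. Open points have $\|\nabla f\|\le3s$, and hence $\|\nabla f\|\le4s$ along edges.

Choose a uniform point on a shortest path from $z$ to $y$, and multiply the tangential component of the oracle there by the Euclidean length of the path. The result has mean $f(y)-f(z)$ and $L^p$ norm at most $Cs\operatorname{dist}(y,z)$. This proves (6).

**Descent.** Suppose that $\|\hat g-\nabla f(x)\|\le1/16$ and $\|\hat g\|>1/2$. Let $x^+$ be the rounded step, whose rounding error is at most $10^{-3}$. Integrating (1) gives
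$$f(x^+)-f(x)\le\Big(-\frac7{64}+\frac9{8000}+\frac{25}{16}(0.126)^2\Big)\|\hat g\|\le-\frac{\|\hat g\|}{16}.\tag{15}$$
Taking $\hat g=\nabla f(0)$ shows that $\|\nabla f(0)\|\le16T$.

### C.2 The Proof of Lemma 5.1

Suppose that there is no certificate. We derive a contradiction using only integers below a bound that depends on $d$ and $r$, and we take $N_1$ to be this bound.

For $b\ge c_*$, the quadruple $(b+2,b,b+2,b+2)$ satisfies (a) and (b) trivially. It therefore violates (c), which gives
$$\max_{k\ge b+2}\{v(k,b+2)-rk\}\ge v(b,b)-rb+b-C.\tag{16}$$

Fix a large integer $\rho_0$. Call $(\rho,\beta,\Xi)$ a *state* if $\rho_0\le\rho\le\beta+2$ and
$$v(\beta,\rho-2)\ge\Xi+r\rho+\beta,\qquad\max_{k\ge\beta+2}\{v(k,\rho)-rk\}\ge\Xi+2\beta.\tag{17}$$
Since $v\ge0$, the triple $(\rho_0,\rho_0-2,-(r+2)\rho_0)$ is a state.

**Constructing the next state.** Given a state, let $\alpha$ attain the maximum in (17). The bound $v(\alpha,\rho)\le d\rho$ gives
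$$\Xi+2\beta+r\alpha\le d\rho.\tag{18}$$
Put
$$w(j)=v(\alpha,j)-r\alpha-\Xi,\qquad\tau(j)=j+\min\{j,2\beta\}.$$
Let $\eta$ be the least integer $j\in[\rho,\alpha]$ with $w(j)<\tau(j)-c_*-8$. If there is none, let $\eta=\alpha+2$. Since $w$ is nondecreasing and $w(\rho)\ge2\beta$, we have $\eta\ge\beta+4\ge\rho+2$.

Write $\Xi'=\Xi+\min\{\eta,2\beta\}$. Recall that $r\ge2$, and note that $\tau$ is $2$-Lipschitz. For $\rho\le j\le\min\{\eta-1,\alpha\}$, it follows that
$$v(\alpha,j)-rj=\Xi+w(j)+r(\alpha-j)\ge\Xi'+2\alpha-\eta-C.\tag{19}$$

We claim that $(\eta,\alpha,\Xi'-C)$ is a state, with $C$ independent of $\rho_0$. Its first condition follows from (19) with $j=\eta-2$, since $\eta\le\alpha+2$. If $\eta=\alpha+2$, its second condition follows from (16) with $b=\alpha$ and (19) with $j=\alpha$.

Suppose instead that $\eta\le\alpha$, and consider the quadruple $(\rho,\beta,\eta,\alpha)$. It satisfies (b), because
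$$\Gamma=w(\eta)-w(\rho)\le\tau(\eta)-c_*-2\beta\le\eta-c_*.$$
By the choice of $\alpha$ and (17), the left side of (c) is at most
$$v(\alpha,\eta)-r\alpha-v(\beta,\rho-2)+r\rho\le w(\eta)-\beta\le2\eta-\beta-c_*.$$
Thus (c) holds too, so (a) fails for some $k\ge\alpha$ and $\rho\le j<\eta$. With (19), this gives
$$v(k,\eta)-rk\ge\Xi'+2\alpha-C.$$
Replacing $k$ by $k+2$ costs at most $2r$. This proves the claim.

**Termination.** Fix $D$ with $d-2<D<(1+\sqrt r)^2$. Put $x=\Xi/\rho$ and $t=\eta/\rho>1$. For large $\rho_0$, (18) implies $x+rt\le D$. The ratio for the next state satisfies
$$x^+\ge x+\frac{\min\{t,2\}-x(t-1)}t-\frac C{\rho_0}.\tag{20}$$

For $t>1$ and $r\ge2$, the AM–GM inequality gives
$$rt+\frac t{t-1}\ge(1+\sqrt r)^2,\qquad rt+\frac2{t-1}\ge r+2\sqrt{2r}\ge(1+\sqrt r)^2.$$
Therefore the middle term of (20) is positive on the compact set
$$\{(x,t):x\ge-r-2,\ t\ge1,\ x+rt\le D\}.$$
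It is bounded below there by some $\delta>0$.

For large $\rho_0$, each step increases $x$ by at least $\delta/2$. Since $x\le D$, this is impossible after a bounded number of steps. By (18), each step increases the integers involved by at most a constant factor, which supplies the required bound $N_1$. ∎

### C.3 The Proof of Lemma 5.2

For $0\le m\le dN(N+1)^2+1$, put
$$v_m(i,j)=\lfloor\log_\Lambda V_z(8^m\Lambda^i,8^m\Lambda^j)\rfloor.$$
Since $1\le V_z(a,R)\le CR^d$ for $R\ge1$, we have $0\le v_m(i,j)\le dj$ when $\Lambda$ is large. The entries are nondecreasing in $m$, and their sum is at most $dN(N+1)^2$. Hence $v_m=v_{m+1}$ for some $m\le dN(N+1)^2$. Take $(\theta,v)=(8^m,v_m)$. ∎

### C.4 The Proof of Lemma 5.3

A search uses polynomially many estimates in $T$, so we may assume that all are accurate. Then each returned score lies in $[\phi_x(y),\phi_x(y)+4a_{\eta-2}]$.

If target sets exist, fix one, $Z$, that minimizes $\max_Z\phi_x$. It suffices to treat this set. We use polynomially many sampling events, each of which fails with probability at most $e^{-c\Lambda}$ by Chernoff's bound. This is negligible because $\Lambda\ge\log^2T$. In particular, sampling a fixed set of size $V$ at rate $\pi'$ yields at most $\Lambda(1+\pi'V)$ points.

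Round $k\ge\eta$ retains every point with $|f(y)-f(x)|\le2a_k$. Every point it retains satisfies $|f(y)-f(z)|\le8a_k$ for all $z\in Z$.

**Success.** We first ignore the budget. We claim that each $z\in Z$ is within distance $a_j$ of $U_j$. This holds for $j=\eta$.

Suppose that it holds for $j+1$. Then all the at least $\Lambda^{v(\alpha,j)}$ points counted by $V_z(a_\alpha,a_j)$ are eligible at stage $j$. One of them is sampled, and it survives the sieve. This proves the claim.

Choose at least $\Lambda^{\eta-2-\beta}/130$ points of $Z$ whose values are pairwise more than $2a_\beta$ apart. The sets counted by $V_z(a_\beta,a_{\rho-2})$ at these points are disjoint. Each has at least $\Lambda^{v(\beta,\rho-2)}$ elements and lies in $\mathbb B(u,2a_\rho)$ for a seed $u\in U_\rho$ within distance $a_\rho$ of $z$.

For such a seed, $\mathbb B(u,2a_\rho)\subseteq\mathbb B(z,3a_\rho)$. The survivors of round $k$ therefore lie in a fixed set of size less than $\Lambda^{v(k,\rho)+1}$, so $u$ is not abandoned.

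By the choice of $\pi$, some point $y$ of one of the disjoint sets is sampled from its seed. It survives, and $\phi_x(y)\le\max_Z\phi_x+2a_{\eta-2}$. This gives the required score.

**Cost.** We count calls in units of $s^r$. Since $a_N\le s$, (6) shows that a comparison at distance at most $2a_j$ and accuracy $a_k$ costs at most $\Lambda^{r(j-k)+1}$.

At stage $j$, at most $2\Lambda^{v(k,\eta)-v(\alpha,j)+3}$ points survive round $k$. In particular, $|U_j|\le2\Lambda^{\Gamma+3}$. The costs are as follows.

- Each round $k<N$ of step 1 costs at most $2\Lambda^{\eta-c_*+4r+4}$, by Lemma 5.1(a) applied at $k+1$.
- Evaluating the seeds of one stage costs at most $2\Lambda^{\eta-c_*+2r+4}$, by (b).
- Each round $k<N$ of step 2, summed over the seeds, costs at most
$$2\Lambda^{\Gamma+3}\big(\Lambda+\pi\Lambda^{v(k+1,\rho)+2}\big)\Lambda^{r(\rho-k+2)+1}\le4\Lambda^{\eta-c_*+3r+9},$$
by (b) and (c).
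- The rounds $k=N$ use at most $\Lambda^{2d\eta+1}$ comparisons, each of cost at most $\Lambda^{r(\eta+2-N)+1}$. Their total is at most $1$, since $N\ge(d+1)\eta+4$.
- The labels require at most $Ca_\eta^d\log T\le s$ calls.

There are $O(1)$ stages and rounds, and $\eta\ge c_*=4r+12$ by (b). The total is below the budget $\Lambda^{\eta-1}$. ∎

### C.5 The Proof of Theorem 5.4

The hypotheses ensure that $\Lambda\ge\log^2T$. With probability at least $1-1/(64T)$, all label and gradient estimates are accurate and the conclusion of Lemma 5.3 holds for every search. We first work on this event.

Give a gradient step length $1$, and give a move found by a search its graph length. Define the *value* of a move as its change in $f$ plus $1/64$ times its length. By (15) and Lemma 5.3, the value of every move is at most its score, which is at most $-1/64$. So the total length is at most $64T$, and all iterates have norm at most $16T$.

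By (15), a move from a closed iterate decreases $f$ by at least $s/32$. There are at most $32T/s$ such moves.

**Counting open iterates.** Let $n_*$ be the number of moves. Fix a type, and divide the moves into consecutive *epochs* of $\Lambda^{\eta-1}$ moves. The last epoch may be shorter. Epochs that decrease $f$ by more than $a_\eta/64$ contain at most $64T/\Lambda$ moves in total.

Consider any other epoch, starting at $x$. All its moves start at open points, since $a_\eta\le s$. Their total length is at most $a_\eta$, and a search for this type is run at $x$.

Suppose that more than $400a_{\eta-2}$ of these moves start at points of the given type. The last $a_{\eta-2}$ such points form a target set $Z$. Let $\mathsf v$ be the value of the first move of the epoch. By the triangle inequality, every $z\in Z$ satisfies
$$\phi_x(z)\le\mathsf v-\frac{399a_{\eta-2}-1}{64}<\mathsf v-6a_{\eta-2}.$$
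But Lemma 5.3 and the choice of the least score give $\mathsf v\le\max_Z\phi_x+6a_{\eta-2}$. This is a contradiction.

The number of moves starting at points of this type is therefore at most
$$\frac{64T}\Lambda+400a_{\eta-2}\Big(\frac{n_*}{\Lambda^{\eta-1}}+1\Big).$$
Every open point has a type, and there are $O(1)$ types. Summing gives
$$n_*\le C(T+n_*)/\Lambda+C\sqrt T,$$
so $n_*\le CT/\Lambda$. If the constant in the iteration limit is large enough, Algorithm 2 stops in step 2. The fresh estimate then has norm at most $5/8$, so the iterate is accepted.

**Expected gradient norm.** We now remove the conditioning. The fresh estimate has conditional expected error at most $1/16$. Accepted outputs therefore contribute at most $5/8+1/16$ to $\mathbb E\|\nabla f(\hat x)\|$.

The fallback output $0$ is used with probability at most $1/(64T)$. Since $\|\nabla f(0)\|\le16T$, it contributes at most $1/4$. Hence $\mathbb E\|\nabla f(\hat x)\|\le15/16$.

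**Number of calls.** Each iteration uses $O(s^r\log T)$ calls for gradients. For each type, the searches use at most $s^r\Lambda^{\eta-1}$ calls per epoch, and $\Lambda^{\eta-1}\le T/\Lambda$. On every run, the total is at most
$$CTs^r\log T/\Lambda\le Ts^r\Lambda^{-1/3}\le Ts^r\min\{T,s\}^{-c}.$$
Undoing the normalization proves the theorem. ∎
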